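\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\oo}{\mathsf{o}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Uniform alignment of SGD noise begins at twice the dimension:\\ A sharp finite-sample analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

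\begin{document}
\maketitle

\begin{abstract}
The alignment between gradient noise and curvature is a leading explanation of why stochastic gradient descent (SGD) avoids sharp minima. Wu, Wang and Su (2022) measured it by a factor $\mu(\theta)$. For linear networks with infinitely many Gaussian samples, they proved that $\mu(\theta)\geq1$ on the whole parameter space. We determine how far this guarantee extends to $n$ samples in dimension $d$. It fails completely if $n\leq 2d-2$. If $n=(2+\eps)d$ with $\eps\in(0,1]$ fixed, then with probability tending to one,
\[
\inf_\theta\mu(\theta)\asymp \eps^5\,16^{-1/\eps}.
\]
The implied constants are absolute, so they do not depend on width, depth or input covariance. For the uncentered factor, the threshold extends to nonlinear networks with polynomial activations and all layers trained, with $d$ replaced by the dimension of the polynomial space. The lower bounds come from a small-ball inequality on complex varieties, and the matching examples from a planted model with many scales. As a by-product, we obtain the stability constant of real Gaussian phase retrieval from intensities, up to absolute constants, at every fixed oversampling ratio above two.
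\end{abstract}

\section{Introduction}

A network that can fit its data in many ways leaves the choice among the fits to the optimizer. For SGD, one account of this choice rests on the geometry of the gradient noise. The noise is strongest in the directions of largest curvature, and this destabilizes sharp minima \cite{WME,ZWY,Mori}. Wu, Wang and Su \cite{WWS} made the account quantitative through an alignment factor $\mu(\theta)$. They showed that if $\mu\geq\mu_0$ around a linearly stable minimum, then the Hessian there satisfies
\begin{equation}\label{eq:flat}
\|H\|_F\leq \eta^{-1}\sqrt{B/\mu_0},
\end{equation}
where $\eta$ is the learning rate and $B$ the batch size.

The strength of \eqref{eq:flat} depends on $\mu_0$. For over-parameterized linear models with Gaussian inputs and $n=\infty$, Proposition~2.3 of \cite{WWS} gives $\mu_0=1$ on the entire parameter space. Its authors expect a similar bound for large finite $n$. They also observe alignment during training when $n<d$, and they leave the finite-sample theory open. Wang and Wu \cite{WW} later proved uniform bounds on the uncentered factor for $n\gtrsim d^2$.

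In this work we find the limit of such results. We locate the sample size at which a uniform guarantee becomes possible, and we determine the order of the best possible $\mu_0$ above it.

\paragraph*{Setup.}
The inputs $x_1,\dots,x_n\in\RR^d$ are independent with law $\cN(0,S)$, where $S\succ0$ and $n,d\geq2$. They form the rows of a matrix $X$. For a differentiable scalar model $f(\cdot;\theta)$ with $\theta\in\RR^p$, write $r_i=f(x_i;\theta)-y_i$ and $g_i=\nabla f(x_i;\theta)$. The loss, the Fisher matrix, and the uncentered and centered noise covariances are
\[
L=\frac1{2n}\sum_i r_i^2,\quad G=\frac1n\sum_i g_ig_i^T,\quad
\Sigma_1=\frac1n\sum_i r_i^2g_ig_i^T,\quad \Sigma=\Sigma_1-\nabla L\nabla L^T.
\]
The two alignment factors of \cite{WWS} are
\[
\mu(\theta)=\frac{\tr(\Sigma G)}{2L\|G\|_F^2},\qquad
\mu_1(\theta)=\frac{\tr(\Sigma_1G)}{2L\|G\|_F^2}.
\]
Their infima are taken over the points where the denominator is nonzero.

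An \emph{over-parameterized linear model} (OLM) has $f(x;\theta)=F(\theta)^Tx$ and labels $y_i=w_*^Tx_i$. A \emph{linear network} is the OLM $F(\theta)=W_1\cdots W_K$. We always assume that $K\geq2$ and that $W_1$ has at least two columns. The widths are otherwise arbitrary.

\paragraph*{Notations.}
For $a,b\in\RR^n$, let $ab$ be the entrywise product, $\|a\|_n^2=\|a\|^2/n$, and $\Var_n(a)=\min_{c\in\RR}\|a-c\mathbf 1\|_n^2$. The constants $c,C$ in estimates, and those hidden in $\lesssim,\gtrsim,\asymp$, are positive and absolute unless they carry a parameter as a subscript.

\medskip\noindent\textbf{Our contributions} are the following.
\begin{itemize}
\item We compute the worst-case alignment of a linear network exactly in terms of the column space of $X$ (Proposition~\ref{pro:exact}). It equals zero for $n\leq2d-2$, even if only linearizations at global minima are considered.

\item For $n=(2+\eps)d$, we prove that every OLM satisfies $\mu(\theta)\gtrsim\eps^516^{-1/\eps}$ at every $\theta$. We also prove that every linear network has parameters attaining this order (Theorem~\ref{thm:main}). This is our main result.

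\item We extend the threshold for $\mu_1$ to all polynomial models (Theorem~\ref{thm:poly}). For OLMs below the threshold, we show that the best guarantee on $\mu_1$ is the inverse square of a condition number (Proposition~\ref{pro:cond}).
\end{itemize}

\subsection{Related work}

\paragraph*{Noise alignment.}
The approximation $\Sigma\approx2LG$ goes back to \cite{Mori}. Besides their result for OLMs, Wang and Wu \cite{WW} treat small samples for linear regression. They do the same for two-layer networks with a frozen output layer and an activation whose slope is bounded above and below. For OLMs, a lower bound on $\mu_1$ when $n\geq Cd$, with $C$ large and unspecified, can be deduced from \cite{EM}. To our recollection, such a bound also appeared in an earlier version of \cite{WW}. These results give sufficient conditions, whereas ours include matching obstructions.

\paragraph*{Phase retrieval.}
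Our reduction leads to the problem of recovering $\pm w$ from the intensities $(x_i^Tw)^2$. The obstruction at $n\leq2d-2$ is the failure of the complement property of \cite{BCE}. The quantity $A_1$ below is, up to normalization, a stability constant studied in \cite{BW}.

The closest earlier result is \cite[Theorem~20]{BCMN}, a quantitative complement property for Gaussian matrices with $n=(2+\eps)d$. Through the inequality $\min(a_i^2,b_i^2)\leq|a_ib_i|$, it already bounds $A_1$ below independently of $d$. That route doubles the true exponential rate in $1/\eps$. It gives no upper bound, and it does not cover the centered factor used in \eqref{eq:flat}.

Recently, \cite{Shm,Hag} determined the stability of the amplitude map $w\mapsto|Xw|$ at $n=2d-1$. The work \cite{WHY} studies its logarithmic decay rate for more general matrices and with redundant rows. These are results about least singular values of row submatrices. Our quantity is quartic, and we determine it up to absolute constants. Its near-minimizers use samples on which two linear forms are small simultaneously.

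\paragraph*{Proof techniques.}
Lemma~\ref{lem:area} is a Gaussian form of a known area bound for minimal submanifolds through a prescribed point \cite{AHO,BH,Zhu}, and we include a proof for completeness. Second moments over subsets of rows were used for phase retrieval in \cite{Shm}. Amplifying a weak second moment bound by concentration is an idea of Frieze \cite{Fri}.

\section{The worst-case alignment of SGD noise}\label{sec:worst}

The noise in a given direction is the entrywise product of two vectors: the residual and a directional derivative of the predictions. For an OLM, both lie in the column space of $X$. This suggests the following definition.

\begin{definition}[Product constants]
For a nonzero subspace $V\subset\RR^n$, let
\[
A(V)=\min_{a,b\in V\setminus\{0\}}\frac{\Var_n(ab)}{\|a\|_n^2\|b\|_n^2},\qquad
A_1(V)=\min_{a,b\in V\setminus\{0\}}\frac{\|ab\|_n^2}{\|a\|_n^2\|b\|_n^2}.
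\]
\end{definition}

Clearly $0\leq A(V)\leq A_1(V)$.

\begin{lemma}\label{lem:reduce}
Suppose that, at $\theta$, the space $V$ contains $r$ and the vectors $(g_i^Tv)_{i\leq n}$ for all $v\in\RR^p$. Then $\Sigma\succeq 2A(V)LG$ and $\Sigma_1\succeq2A_1(V)LG$. In particular, $\mu(\theta)\geq A(V)$ and $\mu_1(\theta)\geq A_1(V)$.
\end{lemma}

\begin{proof}
Put $b_i=g_i^Tv$. Then $v^T\Sigma v=\Var_n(rb)$, $v^T\Sigma_1v=\|rb\|_n^2$, $v^TGv=\|b\|_n^2$ and $2L=\|r\|_n^2$. This proves the matrix inequalities. Taking the trace against $G\succeq0$ gives the rest.
\end{proof}

From now on, $V_X$ denotes the column space of $X$. Whitening the inputs does not change it, so its law does not depend on $S$.

\subsection{Why can alignment fail?}

Consider a hidden unit with large incoming weights and zero outgoing weights. It leaves the predictions unchanged, but it can make any chosen direction the sharpest one. As a result, Lemma~\ref{lem:reduce} is exact for linear networks.

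\begin{proposition}\label{pro:exact}
For every linear network,
\[
\inf_\theta\mu(\theta)=A(V_X),\qquad \inf_\theta\mu_1(\theta)=A_1(V_X).
\]
The same values are obtained by linearizing the network at a global minimum $\theta^*$ and taking the infimum over both $\theta^*$ and $\theta$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:reduce} gives ``$\geq$'' in all cases. For the converse, let $P=\nabla F\nabla F^T$, where $\nabla F\in\RR^{d\times p}$ is the Jacobian. Let $\hat S=X^TX/n$, and let $\hat S_r$ be the empirical covariance of the vectors $r_ix_i$. Then
\[
\mu=\frac{\tr(\hat S_rP\hat SP)}{\|r\|_n^2\tr(\hat SP\hat SP)}.
\]
This expression is continuous in $P$ and invariant under scaling of $P$ or $r$. At $r=Xu$ and $P=vv^T$, it equals the ratio defining $A$ with $a=Xu$ and $b=Xv$.

Fix $u,v$ with $Xu,Xv\neq0$. Let $W_1$ have columns $w,sv,0,\dots,0$. Let every other $W_j$ have a $1$ in its top left corner and zeros elsewhere. Then $F=w$, and differentiating layer by layer gives
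\[
P=I+W_1W_1^T+(K-2)ww^T=I+(K-1)ww^T+s^2vv^T.
\]
Take $w=w_*+u$ and let $s\to\infty$. This proves $\inf\mu\leq A(V_X)$.

The choice $w=w_*$ gives a global minimum. There $\nabla F$ is onto, so the linearized model attains the residual $Xu$, and the same limit applies. For $\mu_1$, replace $\hat S_r$ by the uncentered second moment.
\end{proof}

\begin{corollary}\label{cor:zero}
If $n\leq2d-2$, then almost surely every linear network has $\inf_\theta\mu(\theta)=\inf_\theta\mu_1(\theta)=0$.
\end{corollary}

\begin{proof}
Almost surely $\dim V_X=\min(n,d)$. As in \cite{BCE}, split $\{1,\dots,n\}$ into two sets, each of size less than $\dim V_X$. Some nonzero $a\in V_X$ vanishes on the first set, and some nonzero $b\in V_X$ vanishes on the second. Then $ab=0$.
\end{proof}

\section{The finite-sample analysis}

Beyond $2d$ samples, the supports of $a$ and $b$ must overlap. The next theorem says how small the product can still be.

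\begin{theorem}\label{thm:main}
Let $n\geq2d$, $k=n-2d+1$ and $R=n/k$. With probability at least $1-e^{-k}-C/n$,
\[
4^{-R}R^{-5}\ \lesssim\ A(V_X)\ \leq\ A_1(V_X)\ \lesssim\ 4^{-R}R^{-5}+\frac{\log^2n}{n}.
\]
In particular, fix $\eps\in(0,1]$ and let $n=\lceil(2+\eps)d\rceil$. With probability tending to one as $d\to\infty$:
\begin{itemize}
\item[(a)] every OLM satisfies $\Sigma(\theta)\succeq c\,\eps^516^{-1/\eps}L(\theta)G(\theta)$ for all $\theta$;
\item[(b)] every linear network satisfies $\inf_\theta\mu(\theta)\asymp\inf_\theta\mu_1(\theta)\asymp\eps^516^{-1/\eps}$.
\end{itemize}
\end{theorem}

The two bounds are proved in Appendices~\ref{app:lower} and~\ref{app:upper}. Parts (a) and (b) follow from them by Section~\ref{sec:worst}, since $R\to1+2/\eps$.

\paragraph*{Where the rate comes from.}
A heuristic count guides both proofs. One can make $a$ vanish on about $d$ samples and $b$ on about $d$ others, which leaves about $k$ samples. There are roughly $2^nR^k$ ways to do so. On each remaining sample, $a_ib_i$ behaves like a product of two Gaussians. It is smaller than $t$ with probability about $t\log(1/t)$, where the logarithm counts the ways of sharing the smallness between the two factors.

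Solving $2^nR^k(t\log(1/t))^k\approx1$ gives $t\approx2^{-R}R^{-2}$. Hence $\|ab\|_n^2\approx t^2/R\approx4^{-R}R^{-5}$. The lower bound must show that no other pair does better, including pairs whose product is close to a nonzero constant. The upper bound must control the dependence among these many attempts.

\paragraph*{Consequence for phase retrieval.}
Let $S=I$, $u=w-w'$ and $v=w+w'$. Then $(Xw)^2-(Xw')^2=(Xu)(Xv)$. With high probability the singular values of $X/\sqrt n$ are of order one, so in the setting of (b),
\[
\inf_{w'\neq\pm w}\frac{\|(Xw)^2-(Xw')^2\|_n}{\|w-w'\|\,\|w+w'\|}\asymp\eps^{5/2}\,4^{-1/\eps}.
\]

\subsection{The best flatness bound that uniform alignment can give}

By Proposition~\ref{pro:exact}, the largest $\mu_0$ that is valid at all global minima of a linear network is exactly $A(V_X)$. With this constant, \eqref{eq:flat} is empty for $n\leq2d-2$. For $n=(2+\eps)d$, its right-hand side has order
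\[
\eps^{-5/2}\,4^{1/\eps}\,\sqrt B/\eta,
\]
and no better uniform estimate of $\mu$ can lower it.

This limits the alignment argument, but it does not make sharp minima stable. Necessary conditions for mean-square stability that do not use alignment are given in \cite{WS,MM}.

\subsection{The threshold persists for nonlinear networks}

A model has \emph{degree $\ell$} if the target function and all the functions $f(\cdot;\theta)$ are polynomials in $x$ of degree at most $\ell$. This includes networks of fixed depth and any width with polynomial activations, with all weights and biases trained. Let $D=\binom{d+\ell}{\ell}$ be the dimension of the space of such polynomials.

\begin{theorem}\label{thm:poly}
Let $\ell\geq1$, $\eps\in(0,1]$ and $n\geq(2+\eps)D$. With probability at least $1-2/D-e^{-\eps D}$, every model of degree $\ell$ satisfies
\[
\inf_\theta\mu_1(\theta)\geq e^{-C_\ell/\eps}.
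\]
Conversely, there is a model of degree $\ell$ for which $\inf_\theta\mu_1(\theta)=0$ almost surely whenever $n\leq2D-2$.
\end{theorem}

The proof is in Appendix~\ref{app:poly}. For this class as a whole, uniform alignment therefore begins at twice the interpolation threshold $n=D$. Particular architectures may need fewer samples.

\subsection{The role of conditioning in the low-sample regime}

Corollary~\ref{cor:zero} covers the regime $n<d$, in which \cite{WWS} observed good alignment. The two findings are compatible, because small $\mu_1$ requires an ill-conditioned parameterization. For an OLM, let $\kappa(\theta)$ be the condition number of $P=\nabla F\nabla F^T$.

\begin{proposition}\label{pro:cond}
Let $S=I$, $\eps\in(0,1]$ and $n\leq(2-\eps)d$. With probability at least $1-Cde^{-c\eps d}$:
\begin{itemize}
\item[(a)] every OLM satisfies $\mu_1(\theta)\gtrsim\kappa(\theta)^{-2}$ for all $\theta$;
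\item[(b)] for every $\kappa\geq1$, the two-layer linear network of width $d+1$ has a point with $\kappa(\theta)\leq2\kappa$ and $\mu_1(\theta)\lesssim\eps^{-2}\kappa^{-2}$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:cond}. For example, a two-layer linear network has $P=\|W_2\|^2I+W_1W_1^T$. It is therefore $\mu_1$-aligned wherever the operator norm of $W_1$ is at most a constant times $\|W_2\|$.

\section{Conclusion}

The alignment guarantee of \cite{WWS} survives down to $2d$ samples and no further. Above this threshold, its best constant has order $\eps^516^{-1/\eps}$.

Several questions remain. Our two bounds match when $R\leq\frac13\log_2n$, and in particular at every fixed ratio $n/d>2$. Very close to the threshold, the additive term in the upper bound dominates, and we do not treat $n=2d-1$. For nonlinear models, we control only $\mu_1$ and do not identify the best $C_\ell$. Finally, our examples are worst cases over the parameter space. We do not know whether SGD reaches them from a standard initialization.

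\appendix

\section{Standard facts}

Throughout the appendices $S=I$. This loses no generality in Theorems~\ref{thm:main} and~\ref{thm:poly}, because whitening preserves the function spaces involved. We use the following results.

\begin{itemize}
\item[(F1)] A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The singular values of $X$ are at most $\sqrt n+\sqrt d+t$ and, if $n\geq d$, at least $\sqrt n-\sqrt d-t$. Each of these two bounds fails with probability at most $e^{-t^2/2}$ \cite{DS}. So for $n\geq2d$, with probability at least $1-2e^{-cn}$,
\begin{equation}\label{eq:sv}
\tfrac14\|u\|\leq\|Xu\|_n\leq2\|u\|\qquad\text{for all }u\in\RR^d.
\end{equation}

\item[(F2)] A system of $N$ polynomial equations in $\CC^N$ has at most as many isolated solutions as the product of the degrees \cite[Section~12.3]{Ful}.

\item[(F3)] For $d\geq5$, the top left $2\times2$ block $Q$ of a Haar orthogonal $d\times d$ matrix has density proportional to $\det(I-QQ^T)^{(d-5)/2}$ on $\{\|Q\|<1\}$ \cite[Chapter~7]{Eat}.

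\item[(F4)] Let $\varphi$ be a real polynomial of degree at most $\ell$ in a standard Gaussian vector, with $\EE\varphi^2=1$. Then $\EE\varphi^4\leq9^\ell$ \cite[Chapter~5]{Jan} and $\PP(|\varphi|\leq t)\leq C\ell t^{1/\ell}$ \cite{CW}.

\item[(F5)] Let $\phi_1,\dots,\phi_n\in\RR^D$ be i.i.d., with $n\geq2D$. Suppose that $\EE\phi_1\phi_1^T=I$ and $\EE(u^T\phi_1)^4\leq M$ for all unit $u$. With probability at least $1-1/D$,
\[
\Big\|\frac1n\sum_i\phi_i\phi_i^T\Big\|\leq C_M\Big(1+\frac1n\max_i\|\phi_i\|^2\Big).
\]
This follows from the main theorem of \cite{Tik}. The centering assumed there is arranged by multiplying the vectors by independent random signs.
\end{itemize}

\section{A small-ball inequality on complex varieties}

The idea is to replace a union bound over a net by a count of complex solutions. If a complex variety passes near the origin, then it has large Gaussian area. That area can be computed from coordinate projections, and each projection uses only some of the samples.

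\begin{lemma}\label{lem:area}
Let $Y$ be a closed complex submanifold of a complex Euclidean space, of complex dimension $q\geq1$ and with polynomial volume growth. For every $z\in Y$,
\[
e^{-\|z\|^2}\leq\pi^{-q}\int_Ye^{-\|w\|^2}.
\]
\end{lemma}

\begin{proof}
We use the real inner product, and $\top$ denotes projection onto the tangent space. Complex submanifolds are minimal. Hence $\int_Y\operatorname{div}_Y\Xi=0$ for every smooth, compactly supported ambient vector field $\Xi$. By a cutoff and the volume growth, this extends to fields that have Gaussian decay together with their derivatives.

For $\lambda>0$, put
\[
\xi=w-z,\qquad \phi_\lambda=\exp\big(-\lambda\|\xi\|^2-2\langle z,\xi\rangle\big),\qquad \Xi=\phi_\lambda\cdot(\lambda\xi-z).
\]
Since $\nabla\phi_\lambda=-2\phi_\lambda\cdot(\lambda\xi+z)$ and $Y$ has real dimension $2q$,
\[
\operatorname{div}_Y\Xi=2\phi_\lambda\big(q\lambda-\lambda^2\|\xi^\top\|^2+\|z^\top\|^2\big)\geq2\lambda\phi_\lambda\big(q-\lambda\|\xi\|^2\big).
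\]
Therefore $\mathcal I(\lambda)=\lambda^q\int_Y\phi_\lambda$ satisfies
\[
\mathcal I'(\lambda)=\lambda^{q-1}\int_Y(q-\lambda\|\xi\|^2)\phi_\lambda\leq0.
\]
Rescaling around the smooth point $z$ gives $\liminf_{\lambda\to\infty}\mathcal I(\lambda)\geq\pi^q$. Thus $\mathcal I(1)\geq\pi^q$. This is the claim, because $\phi_1=e^{\|z\|^2-\|w\|^2}$.
\end{proof}

\begin{lemma}\label{lem:alg}
Let $\cM\subset\CC^{q+2}$, with $q\geq1$, be the common zero set of two polynomials. Assume that the product of their degrees is at most $8$ and that their gradients are linearly independent on $\cM$. Let $h(\omega;x)$ be a polynomial of degree at most $2$ in $\omega$. Let $x_1,\dots,x_n$ be i.i.d., and put $k=n-q\geq1$ and $R=n/k$. Suppose that
\[
\EE\,e^{-|h(\omega;x_1)|^2}\leq\varrho:=e^{-7}\,2^{-R}/R\qquad\text{for every }\omega\in\cM.
\]
Then, with probability at least $1-e^{-k}$,
\[
\inf_{\omega\in\cM}\sum_{i=1}^n|h(\omega;x_i)|^2\geq k.
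\]
\end{lemma}

\begin{proof}
Put $N=q+2\leq2n$ and $\Phi(\omega)=(h(\omega;x_i))_{i\leq n}$. For $\delta>0$, the map $w(\omega)=(\Phi(\omega),\delta\omega)$ embeds $\cM$ as a closed complex submanifold $Y\subset\CC^{n+N}$ of dimension $q$.

Let $J$ be a set of $q$ coordinates and $y\in\CC^q$. Let $Z_J(y)$ be the set of $\omega\in\cM$ at which $w_J(\omega)=y$ and the differential of $w_J:\cM\to\CC^q$ is invertible. These are isolated solutions of a square polynomial system, so $|Z_J(y)|\leq8\cdot2^q$ by (F2).

In a holomorphic chart, the Cauchy--Binet formula writes the volume element of $Y$ as $\sum_J|\det w_J'|^2$. The summand is the real Jacobian of $w_J$. The area formula then gives, for every measurable $\phi\geq0$,
\begin{equation}\label{eq:area}
\int_Y\phi=\sum_J\int_{\CC^q}\sum_{\omega\in Z_J(y)}\phi(w(\omega))\,dy.
\end{equation}
Taking $\phi$ to be the indicator of a ball shows that $Y$ has polynomial volume growth. By Lemma~\ref{lem:area} and \eqref{eq:area},
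\[
\sup_{\omega\in\cM}e^{-\|\Phi(\omega)\|^2-\delta^2\|\omega\|^2}
\leq\sum_J\int_{\CC^q}\frac{e^{-\|y\|^2}}{\pi^q}\sum_{\omega\in Z_J(y)}\ \prod_{i\leq n,\ i\notin J}e^{-|h(\omega;x_i)|^2}\,dy.
\]

The set $Z_J(y)$ depends only on the samples $x_i$ with $i\in J$. If $J$ contains $j$ of the last $N$ coordinates, then it omits $k+j$ samples, and these are independent of $Z_J(y)$. We take expectations and let $\delta\downarrow0$ by monotone convergence. Using $\binom n{k+j}\leq(eR)^{k+j}$, we obtain
\begin{align*}
\EE\,e^{-\inf_{\cM}\|\Phi\|^2}
&\leq8\cdot2^q\sum_{j=0}^q\binom Nj\binom n{k+j}\varrho^{k+j}\\
&\leq8\cdot2^n(eR\varrho)^k(1+eR\varrho)^{2n}\\
&\leq8e^{-6k}\exp\big(2e^{-6}kR2^{-R}\big)\leq e^{-2k}.
\end{align*}
Markov's inequality completes the proof.
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:lower}

We apply Lemma~\ref{lem:alg} with $q=2d-1$ to
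\[
\cM=\big\{(\alpha,\beta,c)\in\CC^d\times\CC^d\times\CC:\ \alpha^T\beta=0,\ (\alpha^T\alpha)(\beta^T\beta)=1\big\}.
\]
Transposes here involve no conjugation. Along $(\alpha,0,0)$, the two defining polynomials have derivatives $0$ and $2$. Along $(\beta,0,0)$, they have derivatives $\beta^T\beta\neq0$ and $0$. So their gradients are independent on $\cM$. This normalization is chosen so that every complex point has the same small-ball bound.

\begin{lemma}\label{lem:small}
For $(\alpha,\beta,c)\in\cM$, $x\sim\cN(0,I)$ and $t>0$,
\[
\PP\big(|(\alpha^Tx)^2-(\beta^Tx)^2-c|\leq t\big)\lesssim t\log(2+1/t).
\]
\end{lemma}

\begin{proof}
Let $M=\alpha\alpha^T-\beta\beta^T$ and $E_2(M)=\frac12\big((\tr M)^2-\tr M^2\big)$. The equations of $\cM$ give $E_2(M)=-1$. Taking real parts gives $E_2(\re M)-E_2(\im M)=-1$. Hence one of $\re M$ and $\im M$ has $|E_2|\geq1/2$.

That matrix is real symmetric of rank at most $4$, and $E_2$ is the sum of the pairwise products of its eigenvalues. It therefore has eigenvalues with $|\lambda_1|\geq|\lambda_2|$ and $|\lambda_1\lambda_2|\geq1/12$. Condition on the components of $x$ along its other eigenvectors. It suffices to bound the probability that $\lambda_1\xi_1^2+\lambda_2\xi_2^2$ lies in a given interval of length $2t$, where $\xi_1,\xi_2$ are independent standard Gaussians.

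Dividing by a number of modulus at least one, we may assume that $\lambda_1>0$ and $|\lambda_1\lambda_2|=1/12$. Then $|\lambda_2|\leq1$, and the variables $z_j=|\lambda_j|^{1/2}\xi_j$ have joint density at most $e^{-z_2^2/2}$. The event has the form $|z_1^2-\zeta|\leq t$, where $\zeta=\pm(z_2^2-c')$ for some real $c'$. For fixed $z_2$, the set of such $z_1$ has length at most $Ct/\sqrt{|\zeta|+t}$.

With $z_0=\sqrt{\max(c',0)}$, we have $|\zeta|\geq(|z_2|-z_0)^2$. The probability is thus at most
\[
Ct\int_\RR\frac{e^{-z^2/2}\,dz}{\sqrt{(|z|-z_0)^2+t}}\lesssim t\log(2+1/t).\qedhere
\]
\end{proof}

Take $h=\big((\alpha^Tx)^2-(\beta^Tx)^2-c\big)/s$. By Lemma~\ref{lem:small},
\[
\EE e^{-|h|^2}=\int_0^\infty2te^{-t^2}\,\PP(|h|\leq t)\,dt\lesssim s\log(2+1/s).
\]
So Lemma~\ref{lem:alg} applies with $s=c_12^{-R}R^{-2}$, for a small absolute constant $c_1$. We work on the event it provides and on the event \eqref{eq:sv}.

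Let $u,v\in\RR^d$ be unit vectors, and put $a=Xu$ and $b=Xv$. Changing the sign of $v$ if necessary, assume $u^Tv\geq0$. By \eqref{eq:sv}, it suffices to show that $\Var_n(ab)\gtrsim4^{-R}R^{-5}$. Put $\delta_0=2^{-8}/160$.

\paragraph*{Separated directions.}
Suppose $\|u-v\|\geq\delta_0$. Put
\[
\nu=\tfrac14\|u+v\|\|u-v\|,\qquad \alpha=\frac{u+v}{2\sqrt\nu},\qquad\beta=\frac{u-v}{2\sqrt\nu}.
\]
Then $(\alpha,\beta,c)\in\cM$ for every $c$, and $(\alpha^Tx_i)^2-(\beta^Tx_i)^2=a_ib_i/\nu$. Since $\nu^2\geq\delta_0^2/8$,
\[
\Var_n(ab)\geq\nu^2s^2k/n\gtrsim4^{-R}R^{-5}.
\]

\paragraph*{Nearly parallel directions.}
We first show that $V_X$ stays away from sign vectors. For fixed $\sigma\in\{\pm1\}^n$, the quantity $\min_{a'\in V_X}\|\sigma-a'\|_n^2$ has the law of $\chi^2_{n-d}/(\chi^2_{n-d}+\chi^2_d)$, with independent chi-square variables. If it is at most $2^{-8}$, then $\chi_d^2/4\geq32\chi_{n-d}^2$. By Markov's inequality, this has probability at most
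\[
\EE\exp\big(\chi_d^2/4-32\chi^2_{n-d}\big)=2^{d/2}\,65^{-(n-d)/2}\leq2^{-5n/4}.
\]
So, with probability at least $1-2^{-n/4}$,
\begin{equation}\label{eq:sign}
\|\sigma-a'\|_n^2>2^{-8}\qquad\text{for all }\sigma\in\{\pm1\}^n,\ a'\in V_X.
\end{equation}

Now suppose that $\|u-v\|<\delta_0$ and that $\|ab-c\mathbf1\|_n\leq\delta_0$ for some $c$. By \eqref{eq:sv},
\[
\frac1n\sum_i|a_i^2-c|\leq\delta_0+\|a\|_n\|a-b\|_n\leq5\delta_0.
\]
Put $\bar a=\|a\|_n\geq1/4$. Then $|\bar a^2-c|\leq5\delta_0$, and so
\[
\frac1n\sum_i\Big(\frac{|a_i|}{\bar a}-1\Big)^2\leq\frac1{n\bar a^2}\sum_i|a_i^2-\bar a^2|\leq160\delta_0=2^{-8}.
\]
This contradicts \eqref{eq:sign}. Hence $\Var_n(ab)>\delta_0^2$ in this case, which suffices because $R\geq1$. The total failure probability is at most $e^{-k}+Ce^{-cn}$. \qed

\section{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:upper}

Put $m=d-5$, $k'=n-2m=k+9$ and $R'=n/k'$. Then $R/10\leq R'\leq R$ and $R-R'=9RR'/n$. If $R\leq\sqrt n$, this difference is at most $9$. If $R>\sqrt n$, then $4^{-R'}R'^{-5}\lesssim1/n$. So it suffices to prove the bound with $R'$ in place of $R$. \emph{In this appendix we drop the primes}, so that $n=2m+k$ and $R=n/k$.

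By \eqref{eq:sv}, it is enough to find, with probability at least $1-C/n$, unit vectors $u,v$ such that
\begin{equation}\label{eq:goal}
\|(Xu)(Xv)\|_n^2\lesssim4^{-R}R^{-5}+\frac{\log^2n}{n}.
\end{equation}
For a fixed orthonormal pair, Chebyshev's inequality shows that the left side is at most $2$ with probability at least $1-8/n$. We may therefore assume that $R$ exceeds a large absolute constant. In particular $m\geq6k$.

\subsection{The planted model}

Let $t=90\cdot2^{-R}R^{-2}$ and $\tau=t/\sqrt n$. Each sample will receive a label $l$, which prescribes two standard deviations $\rho(l)=(\rho_1(l),\rho_2(l))$.
\begin{itemize}
\item There are two \emph{outer} labels, with $\rho(\oo_1)=(\tau,1)$ and $\rho(\oo_2)=(1,\tau)$.
\item The \emph{inner} labels are the integers $l$ with $|l|\leq\frac16\log(1/t)$, and $\rho(l)=(\sqrt t\,e^{-l},\sqrt t\,e^{l})$.
\end{itemize}
An inner label has $\rho_1\rho_2=t$ and $\rho_1,\rho_2\leq t^{1/3}$. Since $R$ is large, the number $\Lambda$ of inner labels satisfies
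\begin{equation}\label{eq:Lambda}
\Lambda\geq R/5,\qquad(\Lambda+1)\,t^{1/9}\leq1/R.
\end{equation}

A \emph{labeling} $\sigma=(\sigma_1,\dots,\sigma_n)$ uses each outer label exactly $m$ times and has $k$ inner entries. The number of labelings is
\begin{equation}\label{eq:count}
N_0=\binom nk\binom{2m}m\Lambda^k\geq R^k\,\frac{2^{n-k}}n\Big(\frac R5\Big)^k=\frac1n\Big(\frac9t\Big)^k.
\end{equation}

Put $\Gamma_l=\operatorname{diag}\big(1-\rho_1(l)^2,\,1-\rho_2(l)^2\big)$. To sample from the planted law $\mathbb Q$, draw a uniform labeling $\sigma$ and an independent uniform orthonormal pair $U=(u,v)\in\RR^{d\times2}$. Then draw the rows independently, with $x_i\sim\cN(0,I-U\Gamma_{\sigma_i}U^T)$. Let $Z$ be the density of the resulting matrix with respect to the standard Gaussian law $\PP$.

\begin{lemma}\label{lem:second}
$\EE_{\PP}Z^2\lesssim n^3$.
\end{lemma}

We first deduce \eqref{eq:goal} from this lemma. Let $\cE$ be the closed set of matrices $X'$ for which some orthonormal $u,v$ satisfy
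\[
\|(X'u)(X'v)\|^2\leq8kt^2,\qquad\|X'u\|_\infty,\ \|X'v\|_\infty\leq3\sqrt{\log n}.
\]
Under $\mathbb Q$, the planted pair has $\EE\|(Xu)(Xv)\|^2=kt^2+2m\tau^2\leq2kt^2$. Markov's inequality and the Gaussian tail bound give $\mathbb Q(\cE)\geq1/2$. By Cauchy--Schwarz,
\[
\PP(\cE)\geq\mathbb Q(\cE)^2/\EE_\PP Z^2\gtrsim n^{-3}.
\]

The Frobenius distance to $\cE$ is $1$-Lipschitz, and it vanishes with probability $\gtrsim n^{-3}$. By (F1), its mean is $O(\sqrt{\log n})$. By (F1) again, with probability at least $1-1/n$ some $X'\in\cE$ has $\|X-X'\|_F\lesssim\sqrt{\log n}$. For the pair $u,v$ associated with $X'$,
\[
\|(Xu)(Xv)\|\leq\sqrt{8k}\,t+6\sqrt{\log n}\,\|X-X'\|_F+\|X-X'\|_F^2\lesssim\sqrt k\,t+\log n.
\]
Squaring and dividing by $n$ gives \eqref{eq:goal}.

\subsection{Proof of Lemma~\ref{lem:second}}

\paragraph*{An exact formula.}
Let $0\preceq M,M'\prec I$. A Gaussian integral shows that the densities of $\cN(0,I-M)$ and $\cN(0,I-M')$ relative to $\cN(0,I)$ have inner product $\det(I-MM')^{-1/2}$.

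Take independent copies $(\sigma,U)$ and $(\sigma',U')$, and put
\[
Q=U^TU',\qquad\Delta=\det(I-QQ^T)^{1/2},\qquad\Psi_{ll'}=\det(I-\Gamma_lQ\Gamma_{l'}Q^T)^{-1/2}.
\]
By (F3), $Q$ has density $c_d\Delta^m$. Here $c_d\lesssim d^2$, because $\Delta^m\gtrsim1$ on the ball $\|Q\|_F\leq d^{-1/2}$. Thus
\[
\EE_\PP Z^2=c_d\int_{\|Q\|<1}\EE_{\sigma,\sigma'}[T]\,dQ,\qquad T:=\Delta^m\prod_{i=1}^n\Psi_{\sigma_i\sigma_i'}.
\]
The domain of integration has volume at most $16$. It therefore suffices to prove that
\begin{equation}\label{eq:T}
\EE_{\sigma'}[T]\leq1+2n\qquad\text{for every $\sigma$ and every $Q$ with }\|Q\|<1.
\end{equation}

\paragraph*{Three determinant inequalities.}
Put $s_j=(1-Q_{jj}^2)^{1/2}$ and
\[
\Psi^0_{ll'}=\prod_{j=1}^2\big(1-(\Gamma_l)_{jj}(\Gamma_{l'})_{jj}Q_{jj}^2\big)^{-1/2}\leq\prod_{j=1}^2\frac1{\max\{s_j,\rho_j(l),\rho_j(l')\}}.
\]
We claim that
\begin{equation}\label{eq:det}
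\Delta^2\leq\prod_{j,j'}(1-Q_{jj'}^2),\qquad\Psi_{ll'}\leq\frac1\Delta,\qquad\Psi_{ll'}\leq\frac{s_1s_2}\Delta\,\Psi^0_{ll'}.
\end{equation}
The first follows from Hadamard's inequality $\Delta^2\leq\prod_j(1-Q_{j1}^2-Q_{j2}^2)$. In particular, $\Delta\leq s_1s_2$.

For the other two, let $(\zeta_1,\zeta_2)$ and $(\zeta_1',\zeta_2')$ be jointly Gaussian standard pairs with cross-covariance $Q$. Their mutual informations are
\[
I\big((\zeta_1,\zeta_2);(\zeta_1',\zeta_2')\big)=\log\frac1\Delta,\qquad
I\big((\zeta_1,\zeta_1');(\zeta_2,\zeta_2')\big)=\log\frac{s_1s_2}\Delta.
\]
Multiply $\zeta_j$ by $(\Gamma_l)_{jj}^{1/2}$ and $\zeta_j'$ by $(\Gamma_{l'})_{jj}^{1/2}$. Then add independent Gaussian noise to each of the four variables to restore unit variance. The two informations become $\log\Psi_{ll'}$ and $\log(\Psi_{ll'}/\Psi^0_{ll'})$. By the data processing inequality neither increases, which proves \eqref{eq:det}.

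\paragraph*{Distant labelings.}
Let $n_{jj'}$ be the number of indices $i$ with $(\sigma_i,\sigma_i')=(\oo_j,\oo_{j'})$. Each such index contributes
\[
\Psi_{\oo_j\oo_{j'}}=\big(1-(1-\tau^2)^2Q_{jj'}^2\big)^{-1/2}\leq(1-Q_{jj'}^2)^{-1/2}.
\]
Suppose that all four $n_{jj'}$ are at most $m-2k$. By the first inequality in \eqref{eq:det}, these indices together contribute at most $\Delta^{-(m-2k)}$. At most $2k$ indices remain, and each contributes at most $1/\Delta$. Hence $T\leq1$.

\paragraph*{Close labelings.}
Suppose that $\max(n_{11},n_{22})>m-2k$. Define weights by $\gamma(l,l)=1$ and, for $l\neq l'$,
\[
\gamma(l,l')=\begin{cases}t^{1/9}+e^{-|l-l'|}&\text{if both labels are inner},\\ t^{1/9}&\text{otherwise}.\end{cases}
\]
We will show that
\begin{equation}\label{eq:close}
T\leq t^{-k}\prod_{i=1}^n\gamma(\sigma_i,\sigma_i').
\end{equation}

By symmetry, assume $n_{11}>m-2k$. Then $n_{21}<2k$, so $n_{22}>m-3k$. Thus all but at most $6k$ indices carry the same outer label in $\sigma$ and $\sigma'$, and for these $\Psi=\Psi^0$. Apply the third inequality in \eqref{eq:det} to the other indices. Since $6k\leq m$ and $\Delta\leq s_1s_2$, we get
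\begin{equation}\label{eq:split}
T\leq(s_1s_2)^m\prod_{i=1}^n\prod_{j=1}^2\frac1{\max\{s_j,\rho_j(\sigma_i),\rho_j(\sigma_i')\}}.
\end{equation}

\emph{Case 1: $s_1s_2>t^{1/3}$.} For each $j$, there are $m$ indices with $\rho_j(\sigma_i)=1$. Each of the other $m+k$ indices contributes at most $1/s_j$ to \eqref{eq:split}. So $T\leq(s_1s_2)^{-k}\leq t^{-k/3}$. The labelings differ in at most $6k$ places, so $\prod_i\gamma(\sigma_i,\sigma_i')\geq t^{2k/3}$. This gives \eqref{eq:close}.

\emph{Case 2: $s_1s_2\leq t^{1/3}$.} Let $\tilde\rho$ agree with $\rho$, except that $\tilde\rho_j(\oo_j)=s_j$. Every labeling satisfies $\prod_{i,j}\tilde\rho_j(\sigma_i)=(s_1s_2)^mt^k$. So \eqref{eq:split} gives
\[
T\leq t^{-k}\prod_{i=1}^n\Bigg[\prod_{j=1}^2\frac{\min\{\tilde\rho_j(\sigma_i),\tilde\rho_j(\sigma_i')\}}{\max\{\tilde\rho_j(\sigma_i),\tilde\rho_j(\sigma_i')\}}\Bigg]^{1/2}.
\]
The $i$th factor is:
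\begin{itemize}
\item equal to $1$ if the two labels agree;
\item equal to $e^{-|l-l'|}$ for inner labels $l$ and $l'$;
\item at most $t^{1/6}$ for one inner and one outer label, by the coordinate in which the outer label has $\tilde\rho_j=1$;
\item equal to $\sqrt{s_1s_2}\leq t^{1/6}$ for two different outer labels.
\end{itemize}
Again \eqref{eq:close} follows.

\paragraph*{Summing over labelings.}
By \eqref{eq:Lambda}, the sum $\sum_{l'}\gamma(l,l')$ is at most $1+1/R$ for an outer label $l$. For an inner label it is at most $1+1/R+2/(e-1)\leq3$. By \eqref{eq:close} and \eqref{eq:count}, the close labelings contribute to $\EE_{\sigma'}[T]$ at most
\[
\frac{t^{-k}(1+1/R)^n3^k}{N_0}\leq\frac{(9/t)^k}{N_0}\leq n.
\]

It remains to treat the labelings with $\max(n_{12},n_{21})>m-2k$. Swap the columns of $Q$, and apply to $\sigma'$ the involution $\oo_1\leftrightarrow\oo_2$, $l\mapsto-l$. This preserves $T$ and maps these labelings to close ones. So they also contribute at most $n$. This proves \eqref{eq:T}, and with it Lemma~\ref{lem:second} and Theorem~\ref{thm:main}. \qed

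\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

Let $\phi(x)\in\RR^D$ list the orthonormal Hermite polynomials of degree at most $\ell$. Let
\[
V=\{(u^T\phi(x_i))_{i\leq n}:u\in\RR^D\}.
\]
For a model of degree $\ell$, the residual and all directional derivatives in $\theta$ are polynomials of degree at most $\ell$. By Lemma~\ref{lem:reduce}, it suffices to bound $A_1(V)$ from below.

\paragraph*{The numerator.}
We apply Lemma~\ref{lem:alg} to
\[
\cM=\{(u,v)\in\CC^{2D}:u^Tu=v^Tv=1\},\qquad h=(u^T\phi(x))(v^T\phi(x))/s.
\]
Here $k=n-2D+2\geq\eps D$ and $R\leq3/\eps$. On $\cM$ we have $\|\re u\|^2=1+\|\im u\|^2\geq1$, and likewise for $v$.

If $|h|\leq t$, then one of $|(\re u)^T\phi(x)|$ and $|(\re v)^T\phi(x)|$ is at most $\sqrt{st}$. By (F4), this has probability at most $C_\ell(st)^{1/(2\ell)}$. Hence $\EE e^{-|h|^2}\leq C_\ell s^{1/(2\ell)}$, and the lemma applies with $s=e^{-C_\ell'R}$. With probability at least $1-e^{-\eps D}$, all real unit vectors $u,v$ therefore satisfy
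\[
\frac1n\sum_i(u^T\phi(x_i))^2(v^T\phi(x_i))^2\geq s^2/R.
\]

\paragraph*{The denominator.}
A squared normalized Hermite polynomial of degree $j\leq\ell$ in one variable $z$ is at most $C_\ell^j(1+z^2)^j$. Summing over multi-indices gives
\[
\|\phi(x)\|^2\leq C_\ell(1+d+\|x\|^2)^\ell.
\]
With probability at least $1-1/n$, we have $\max_i\|x_i\|^2\lesssim d+\log n$. Since $d^\ell\leq\ell!\,D$, it follows that $\max_i\|\phi(x_i)\|^2\leq C_\ell n$.

By (F4) and (F5), outside a further event of probability $1/D$, we have $\frac1n\sum_i(u^T\phi(x_i))^2\leq C_\ell$ for all unit $u$. Together with the bound on the numerator, this gives $A_1(V)\geq e^{-C_\ell/\eps}$.

\paragraph*{The converse.}
A linear network applied to $\phi(x)$ is a model of degree $\ell$. Almost surely $\dim V=\min(n,D)$, because the zero set of a nonzero polynomial is null. The proofs of Proposition~\ref{pro:exact} and Corollary~\ref{cor:zero} then apply with $D$ in place of $d$. \qed

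\section{Proof of Proposition~\ref{pro:cond}}\label{app:cond}

We may assume $\eps d\geq2$, since otherwise the probability bound is vacuous. Let $\cK=XPX^T$ have rows $\cK_i$. By the definition of $\mu_1$,
\begin{equation}\label{eq:gram}
\mu_1=\frac{n\sum_ir_i^2\|\cK_i\|^2}{\|r\|^2\|\cK\|_F^2}.
\end{equation}

Let $J$ consist of the first $\lceil n/2\rceil$ indices. Let $\Pi$ be the projection onto the orthogonal complement of $\{x_i:i\in J\}$. Its rank is at least $\eps d/4$, and it is independent of the other samples. By (F1) and the chi-square tail bound, with probability at least $1-Cde^{-c\eps d}$,
\[
\|X\|\leq3\sqrt d,\qquad\|x_i\|^2\geq d/2\ \text{ for all }i,\qquad\|\Pi x_i\|^2\geq\eps d/8\ \text{ for all }i\notin J.
\]

(a) This is the norm-uniformity argument of \cite[Lemma~2.2]{WWS}. Scale $P$ so that $I\preceq P\preceq\kappa I$. Then $\|\cK_i\|\geq\cK_{ii}\geq d/2$ and $\|\cK\|_F^2\leq n(9\kappa d)^2$. By \eqref{eq:gram}, $\mu_1\geq1/(324\kappa^2)$.

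(b) Since $\lfloor n/2\rfloor<\min(n,d)$, almost surely there is a nonzero vector $r=Xu$ supported on $J$. Consider $P_0=I+(\kappa-1)\Pi$, which satisfies $P_0\succeq\kappa\Pi$. For $i\in J$ we have $\|\cK_i\|=\|Xx_i\|\leq9d$. For each of the at least $n/3$ indices outside $J$ we have $\cK_{ii}\geq\kappa\eps d/8$. So \eqref{eq:gram} is $O(\eps^{-2}\kappa^{-2})$ at $(r,P_0)$.

To realize this with a network, put $w=w_*+u$ and
\[
W_1=\big(w/\lambda,\ \lambda\sqrt{\kappa-1}\,\Pi\big),\qquad W_2=(\lambda,0,\dots,0)^T.
\]
The residual is $r$, and $P/\lambda^2=P_0+ww^T/\lambda^4$ tends to $P_0$ as $\lambda\to\infty$. By continuity, a sufficiently large $\lambda$ gives both assertions. \qed

\end{document}
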